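# The Sample Complexity of Differentially Private Independence and Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of independence, often conditional on a third variable, are routinely run on sensitive records. We determine, up to a universal constant, how many records such a test needs under $(\epsilon,\delta)$-Differential Privacy (DP), as a function of the three alphabet sizes, the separation, the error probability and both privacy parameters. First, we prove lower bounds that hold without privacy. They show that the conditional independence tester of Canonne, Diakonikolas, Kane and Stewart (2018) is optimal for all alphabet sizes, which they established only in special cases. Second, couplings between null and alternative samples give four further terms due to privacy. One of them is specific to conditional testing. Finally, we give a near-linear-time private tester that matches all these bounds. Its statistic is smoothed at a scale set by the observed margins, which controls its variance while keeping its sensitivity bounded on every data set.

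**Keywords:** differential privacy, distribution testing, conditional independence, contingency tables, couplings

## 1 Introduction

An analyst observes $n$ independent records $(X,Y,Z)$ from an unknown distribution $p$ on $[a]\times[b]\times[k]$, where $a\ge b\ge2$. She must accept if $X$ and $Y$ are independent given $Z$. She must reject if $p$ is at Total Variation (TV) distance at least $\alpha$ from every distribution with this property. Each kind of error may have probability at most $\beta$. This is *conditional independence (CI) testing*, and the case $k=1$ is *independence testing*.

The sample complexity of independence testing was first studied by Batu et al. (2001). It was settled by Diakonikolas and Kane (2016) for constant $\beta$, and by Diakonikolas et al. (2021) for all $\beta$. For CI testing with constant $\beta$, Canonne et al. (2018) gave an upper bound for all $(a,b,k)$. They proved it optimal for binary $X$ and $Y$, and for $a=b=k$ with constant $\alpha$, and left the general case open.

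In many applications, each record belongs to a person.

**Example (Stratified association study).** A hospital network asks whether a genotype $X$ is associated with a diagnosis $Y$, after adjusting for a stratum $Z$ that encodes site, age and ancestry. Fine strata remove confounding, but most of them contain only a few patients. A single patient can then change the published conclusion.

Differential Privacy (Dwork et al., 2006) limits this influence. The private sample complexity is known for identity testing (Acharya et al., 2018, following Cai et al., 2017, and Aliakbarpour et al., 2018) and for closeness testing (Zhang, 2021). Private independence tests appear in Gaboardi et al. (2016), and Aliakbarpour et al. (2019) proved a finite-sample upper bound, which is not tight. Kalemaj et al. (2024) gave private CI tests for continuous $Z$. We know of no tight bound for private independence or CI testing of general discrete distributions.

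### 1.1 Contributions

We answer two questions.

*A. How many records does CI testing need for arbitrary alphabets and error probability?*

*B. How many more does it need under $(\epsilon,\delta)$-DP?*

Throughout, we write
$$K=ab,\qquad L=\log\frac1\beta,\qquad \eta=\frac{\delta}{e^\epsilon-1},\qquad M=\frac1\epsilon\log\frac{1+\eta}{\beta+\eta}.$$
Privacy enters only through $M$, which equals $L/\epsilon$ when $\delta=0$. The *statistical terms* are
$$N_1=\min\left\{\frac{k^{7/8}K^{1/4}L^{1/8}}{\alpha},\ \frac{k^{6/7}K^{2/7}L^{1/7}}{\alpha^{8/7}}\right\},\qquad N_2=\frac{k^{3/4}K^{1/2}L^{1/4}}{\alpha},$$
$$N_3=\frac{(k^2a^2bL)^{1/3}}{\alpha^{4/3}},\qquad N_4=\frac{\sqrt{kKL}}{\alpha^2},\qquad N_5=\frac L{\alpha^2}.$$
The *privacy terms* are
$$P_1=\frac{k^{3/4}(KM)^{1/4}}{\alpha},\qquad P_2=\frac{\sqrt{kKM}}{\alpha},\qquad P_3=\frac{(kK)^{1/3}M^{2/3}}{\alpha^{4/3}},\qquad P_4=\frac M\alpha .$$

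**Theorem 1.** *There is a universal $\alpha_0>0$ such that the following holds for all $a\ge b\ge2$, $k\ge1$, $\alpha\in(0,\alpha_0]$, $\beta\in(0,1/3]$, $\epsilon>0$ and $\delta\in[0,1)$. The sample complexity of $(\epsilon,\delta)$-DP CI testing is*
$$\Theta\big(N_1+N_2+N_3+N_4+N_5+P_1+P_2+P_3+P_4\big).$$
*Without privacy, it is $\Theta(N_1+\dots+N_5)$.*

#### 1.1.1 Lower Bounds

*A.* Theorem 4 shows that the five statistical terms are necessary. A single posterior computation yields $N_2$, $N_3$ and $N_4$. An explicit moment-matching construction yields $N_1$, including its dependence on $K$.

*B.* Theorem 6 shows that the four privacy terms are necessary. A private tester exists only if transporting null samples to alternative samples changes $\Omega(M)$ records on average (Lemma 5). We construct two cheap transports.

#### 1.1.2 Algorithm Design

Optimal non-private testers *flatten* the distribution, by splitting frequent symbols at random (Diakonikolas and Kane, 2016). One record can change how many other records are split, which is an obstacle to privacy. We instead let the margins of the table set the scale of a Huber-type statistic. The resulting statistic has constant sensitivity (Lemma 7).

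#### 1.1.3 Upper Bounds

Theorem 8 matches both lower bounds. The tester does not need to know $\alpha$, and its type I error is at most $\beta$ for every sample size.

### 1.2 Outline

Section 2 states the problem, Section 3 presents the lower bounds, and Section 4 presents the tester. The full proofs are in Appendices A to C.

## 2 Differential Privacy and Conditional Independence Testing

The symbols $c$, $C$, $\lesssim$ and $\gtrsim$ refer to positive universal constants, which may change from line to line.

### 2.1 Background: Differential Privacy

Two data sets of $n$ records are *neighbours* if their Hamming distance $d_{\rm Ham}$ is one. We describe a tester by the probability $\varphi(\mathcal D)$ that it rejects the data set $\mathcal D$.

**Definition 2.** A tester is *$(\epsilon,\delta)$-DP* if $g(\mathcal D)\le e^\epsilon g(\mathcal D')+\delta$ for all neighbours $\mathcal D,\mathcal D'$ and both $g\in\{\varphi,1-\varphi\}$.

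By the definition of $\eta$, this is equivalent to
$$g(\mathcal D)+\eta\le e^{\epsilon\, d_{\rm Ham}(\mathcal D,\mathcal D')}\big(g(\mathcal D')+\eta\big)\quad\text{for all }\mathcal D,\mathcal D'.\tag{1}$$

### 2.2 Background: Distance to Conditional Independence

We call each value $z$ a *stratum*. Let $\pi_z=\mathbb P(Z=z)$, let $p_z$ be the law of $(X,Y)$ given $Z=z$, and let $q_z$ be the product of the marginals of $p_z$. Set
$$d_z=\mathrm{TV}(p_z,q_z),\qquad \mathrm{dep}(p)=\sum_z\pi_zd_z .$$
Let $\mathrm{dist}(p)$ be the TV distance from $p$ to the set of CI distributions. The next comparison is standard (see Canonne et al., 2018).

**Lemma 3.** $\mathrm{dist}(p)\le\mathrm{dep}(p)\le6\,\mathrm{dist}(p)$.

*Proof.* The distribution $\pi_zq_z$ is CI, which gives the first inequality. Now let $p'$ be CI and at distance $d$ from $p$. Replacing its $Z$-marginal by $\pi$ moves it by at most $d$, so $\sum_z\pi_z\mathrm{TV}(p_z,p'_z)\le2d$. Since $q_z$ and $p'_z$ are both products, $\mathrm{TV}(q_z,p_z')\le2\,\mathrm{TV}(p_z,p'_z)$. Hence $d_z\le3\,\mathrm{TV}(p_z,p'_z)$. ∎

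### 2.3 Problem Statement

A distribution is *$\alpha$-far* if $\mathrm{dist}(p)\ge\alpha$. A tester is *$(\alpha,\beta)$-correct* if, given $n$ i.i.d. records, it rejects every CI distribution with probability at most $\beta$ and every $\alpha$-far distribution with probability at least $1-\beta$. The sample complexity is the least $n$ for which such a tester exists. In the private problem, Definition 2 must hold on all data sets, whatever their origin.

## 3 Lower Bounds on the Sample Complexity

In this section, $\alpha\le\alpha_0=1/8000$ and $\beta\le1/3$.

### 3.1 The Statistical Cost

**Theorem 4.** *Every $(\alpha,\beta)$-correct tester, private or not, uses $n\gtrsim N_1+\dots+N_5$ records.*

*Proof sketch.* The first construction gives each stratum random marginals with hidden heavy and light symbols. It places the dependence only between light symbols. Information comes only from pairs of records that collide in both coordinates, and given the data, such a pair probably involves a heavy symbol. The second construction places the dependence in rare strata. Its null and alternative agree unless a stratum contains four records, a collision in $X$ and a collision in $Y$. Appendix A gives the details.

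*Relation to earlier lower bounds.* For constant $\beta$, Theorem 4 matches the upper bound of Canonne et al. (2018) term by term. Hiding light symbols among heavy ones appears in that paper and in Diakonikolas and Kane (2016). Canonne et al. (2018) also use three-moment matching and decoy strata for binary variables. The new ingredients are the posterior bound (5), which treats all alphabet sizes together, and Lemma 11, which gains a factor $1/K$. For separation measured by conditional mutual information, see Seyfried et al. (2025).

### 3.2 The Cost of Privacy

**Lemma 5 (Transport bound).** *Suppose that an $(\alpha,\beta)$-correct $(\epsilon,\delta)$-DP tester with $n$ records exists. Let $\mathcal D_0$ be an $n$-sample from a random CI distribution, and let $\mathcal D_1$ be an $n$-sample from a random $\alpha$-far distribution. Then every coupling satisfies $\mathbb E\,d_{\rm Ham}(\mathcal D_0,\mathcal D_1)\ge M/24$.*

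*Proof.* Let $W$ be this expectation. By (1),
$$\varphi(\mathcal D_1)+\eta\le e^{6\epsilon W}(\varphi(\mathcal D_0)+\eta)+\mathbf 1\{d_{\rm Ham}>6W\}.$$
Taking expectations and using Markov's inequality gives $1/2+\eta\le e^{6\epsilon W}(\beta+\eta)$. Therefore
$$6\epsilon W\ge\int_\beta^{1/2}\frac{du}{u+\eta}\ge\frac14\int_\beta^1\frac{du}{u+\eta}=\frac{\epsilon M}4 .\qquad∎$$

Lemma 5 is a version of the coupling method of Acharya et al. (2018) that tracks $\beta$ and $\delta$. For $\delta=0$, it also follows, up to the constant, from the transport bound on the KL divergence between output laws in Azize et al. (2026).

**Theorem 6.** *Every $(\alpha,\beta)$-correct $(\epsilon,\delta)$-DP tester uses $n\gtrsim P_1+\dots+P_4$ records.*

The proof is in Appendix A.5.

*Privacy regimes.* When $M\lesssim L$, for example when $\epsilon$ is constant, the statistical terms dominate. When $M\ge kK/\alpha$, the largest privacy term is $M/\alpha$, which does not depend on the alphabets. The term $P_1$ can dominate in between. For binary $X$ and $Y$, constant $\alpha$ and $\beta$, and $\delta=0$, the sample complexity is
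$$\Theta\big(k^{6/7}+k^{3/4}\epsilon^{-1/4}+\epsilon^{-1}\big).$$

## 4 A Private Tester with Optimal Sample Complexity

### 4.1 Signed Tables

Within each stratum $z$, order the records uniformly at random and group them into consecutive pairs. Discard a leftover record. For each pair $(X_1,Y_1),(X_2,Y_2)$, toss a fair coin and create one *entry*:

- on heads, an entry with sign $+1$ in the cell $(X_1,Y_1,z)$;
- on tails, an entry with sign $-1$ in the cell $(X_1,Y_2,z)$.

The *full table* contains all the entries. The *capped table* keeps only the first two entries of each stratum.

In either table, let $m_z$ be the number of entries in stratum $z$. Given $(m_z)$, the entries are independent. An entry of stratum $z$ falls in the cell $j=(x,y,z)$ with probability $r_j$, and its sign then has mean $\theta_j$, where
$$r_j=\frac{p_z(x,y)+q_z(x,y)}2,\qquad\theta_j=\frac{p_z(x,y)-q_z(x,y)}{p_z(x,y)+q_z(x,y)}.$$
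We set $\theta_j=0$ if $r_j=0$. Under CI, the signs are therefore fair given the cells.

### 4.2 A Margin-Smoothed Statistic

Let $S_j$ be the number of entries in cell $j$, and let $D_j$ be the sum of their signs. Let $R_{xz}$ and $R'_{yz}$ be the numbers of entries in row $x$ and in column $y$ of stratum $z$. Put
$$t=\max\{1,n/k\},\qquad a'=\min\{a,t\},\qquad b'=\min\{b,t\},\qquad L'=\log(4/\beta).$$
The *scale* of the cell $j=(x,y,z)$ is
$$U_j=\Big(1+\frac{m_z}t\Big)\Big(1+\frac{a'R_{xz}}{m_z+t}\Big)\Big(1+\frac{b'R'_{yz}}{m_z+t}\Big).\tag{2}$$
Define
$$f(s,d,U)=\sqrt{U^2+s+d^2},\qquad v(s,U)=\frac{s(s-1)}{U+s}.$$
Let $f_0(s,U)$ be the mean of $f(s,D,U)$ when $D$ is a sum of $s$ fair signs. The statistic of a table is
$$T=Q-\sqrt{8L'(V+L')},\qquad Q=\sum_j\big[f(S_j,D_j,U_j)-f_0(S_j,U_j)\big],\qquad V=\sum_jv(S_j,U_j).$$

For small $|D_j|$, a summand of $Q$ behaves like a weighted version of the closeness statistic $D_j^2-S_j$ of Chan et al. (2014). For large $|D_j|$, it grows linearly. Gupta and Price (2022) use a Huber statistic with a fixed scale for uniformity testing.

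**Lemma 7.** *Inserting or deleting one entry changes $T$ by at most $12$.*

*Proof sketch.* An insertion into a row with $R$ entries changes the scales of that row by a relative amount of at most $1/R$. Only $R$ entries are affected, so the total effect is bounded. The same holds for the column and the stratum. See Appendix B.1.

### 4.3 The Tester and Its Guarantees

Let $\zeta$ be the symmetric random variable whose distribution function is
$$\Phi(u)=\max\{0,(1/2+\eta)e^{\epsilon u}-\eta\}\quad\text{for }u\le0 .$$
This is Laplace noise when $\delta=0$, and truncated Laplace noise otherwise (Geng et al., 2020).

> **Algorithm 1.**
> 1. Build the full table and the capped table.
> 2. Let $T_{\max}$ be the larger of their two statistics.
> 3. Reject if and only if $T_{\max}/72+\zeta>M$.

Only cells with $S_j\ge2$ contribute, and $f_0(s,U)$ is a sum of $s+1$ terms. The algorithm therefore uses $O(n\log n)$ real-arithmetic operations.

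**Theorem 8.** *Let $\beta\le1/3$. Algorithm 1 is $(\epsilon,\delta)$-DP. For every $n$, it rejects a CI distribution with probability at most $\beta$. For every $\alpha\in(0,1]$, it rejects an $\alpha$-far distribution with probability at least $1-\beta$ provided that*
$$n\ge C\,(N_1+\dots+N_5+P_1+\dots+P_4).$$

*Proof sketch.* Given the cells, $Q$ is sub-Gaussian with variance proxy $4V$, which controls the type I error. The full table detects dependence in strata with $n\pi_z\ge1$. The capped table, whose variance is at most of order $\min\{k,n\}$, detects dependence in the other strata. Appendices B and C give the details.

Theorems 4, 6 and 8 prove Theorem 1. The non-private upper bound follows by letting $\epsilon\to\infty$.

**Corollary 9 (Independence testing).** *For $k=1$, in the range of Theorem 1, the private sample complexity is*
$$\Theta\left(\frac{(a^2bL)^{1/3}}{\alpha^{4/3}}+\frac{\sqrt{abL}+L}{\alpha^2}+\frac{\sqrt{abM}}{\alpha}+\frac{(ab)^{1/3}M^{2/3}}{\alpha^{4/3}}+\frac M\alpha\right).$$

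*Proof.* For $k=1$ we have $N_1,N_2\le N_4$ and $P_1\le P_2+N_5$. ∎

*Comparison to earlier private testers.* Consider first $k=1$, $\delta=0$ and constant $\beta$. Up to logarithmic factors, the privacy cost in Aliakbarpour et al. (2019) is $\sqrt{ab}/(\alpha\sqrt\epsilon)+1/(\alpha^2\epsilon)$, which loses a factor $1/\alpha$ as $\epsilon\to0$. Reducing to private closeness testing (Zhang, 2021) gives the right privacy terms, but can lose a factor $b^{1/3}$ in the statistical term. The better of these two bounds is within a logarithmic factor of Corollary 9. We remove that factor and obtain the optimal dependence on $\beta$ and $\delta$.

For general $k$, the best earlier guarantee that we know applies subsample-and-aggregate to the tester of Canonne et al. (2018). This multiplies the whole sample size by $1/\epsilon$. In the binary example of Section 3.2 with $\epsilon=1/k$, it uses order $k^{13/7}$ records, whereas order $k$ is necessary and sufficient.

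## 5 Conclusion and Perspectives

We have characterised the sample complexity of independence and CI testing, with and without privacy, up to universal constants. The constants in our proofs are large, and the lower bounds require $\alpha$ to be below a small constant. A practical version would need a finer calibration of the threshold. The analogous questions for local privacy and for user-level privacy are natural next steps.

## Appendix A. Lower Bounds

Let $A=\lfloor a/2\rfloor$ and $B=\lfloor b/2\rfloor$, so that $AB\ge K/9$. We use $2A$ values of $X$ and $2B$ values of $Y$, written
$$X=(I,F)\in[A]\times\{\pm1\},\qquad Y=(I',F')\in[B]\times\{\pm1\}.$$
A *block* is a value of $(I,I')$ within a stratum. Let $\gamma=4000\alpha\le1/2$. By Lemma 3, any $p$ with $\mathrm{dep}(p)\ge\gamma/576$ is $\alpha$-far.

Suppose that $s$ signs $e_1,\dots,e_s$ are i.i.d. with mean $\sigma\gamma$, where $\sigma$ is a hidden fair sign, as in Paninski (2008). Their density with respect to fair signs is $1+\Psi$, where
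$$\Psi=\tfrac12\prod_r(1+\gamma e_r)+\tfrac12\prod_r(1-\gamma e_r)-1 .$$
We have $\Psi=0$ for $s\le1$. Under fair signs,
$$\mathbb E\Psi=0,\qquad\mathbb E\Psi^2=\sum_{r\ge2\text{ even}}\binom sr\gamma^{2r}\le\cosh(s\gamma^2)-1.\tag{3}$$

### A.1 Change of Measure

To prove Theorem 4, we may assume that $L$ exceeds any prescribed constant. A majority vote over constantly many runs achieves this, at the cost of a constant factor in $n$.

Let $\Lambda_0$ and $\Lambda_1$ be random finite measures on the record space. Assume that:

- $\Lambda_0$ is always a multiple of a CI distribution;
- with probability at least $1/288$, $\Lambda_1$ has mass at least $2n$ and is a multiple of an $\alpha$-far distribution.

Let $\mathbb Q_h$ be the law of a Poisson sample with intensity $\Lambda_h$. If a correct tester with $n$ records exists, then
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\gtrsim L.\tag{4}$$
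To see this, run the tester on $n$ randomly chosen points, and accept if there are fewer than $n$. This rejects with probability at most $\beta$ under $\mathbb Q_0$, and with probability at least a constant $c$ under $\mathbb Q_1$. Data processing gives $\mathrm{KL}\ge cL-\log2$.

### A.2 Hidden Marginals

**Lemma 10.** *Every correct tester satisfies $\max\{n,k\}\gtrsim N_2+N_3+N_4$.*

*Proof.* **Step 1: Construction.** Give each stratum intensity $t=\max\{2n,k\}/k\ge1$, and generate the strata independently as follows.

Let $\rho=\min\{1,t/A\}$. Each $i\in[A]$ is independently *heavy* with probability $\rho/2$, and *light* otherwise. Heavy indices have weight $1/\rho$ and light indices have weight $1$. The law of $I$ is proportional to these weights. Generate the law of $I'$ independently in the same way, with $\rho'=\min\{1,t/B\}$. The variables $I$ and $I'$ are independent.

Call a block light if both its indices are light. Given the block $j$, the pair $(F,F')$ has law $(1+\vartheta_jFF')/4$. Under the null, $\vartheta_j=0$. Under the alternative, $\vartheta_j=\gamma\sigma_j\mathbf 1\{j\text{ light}\}$, where the $\sigma_j$ are independent fair signs.

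The null is CI. The alternative has the same marginals, so $d_z$ is $\gamma/2$ times the mass of the light blocks. By Markov's inequality, with probability at least $1/3$ there are at most $3\rho A/4$ heavy indices in $[A]$. In that case $I$ is light with probability at least $1/4$. Thus $2\,\mathrm{dep}(p)/\gamma$ lies in $[0,1]$ and has mean at least $1/144$. It is therefore at least $1/288$ with probability at least $1/288$, and (4) applies.

**Step 2: The posterior.** Fix a stratum. Let $\mathcal O$ consist of its number $s$ of records and of all their indices $I,I'$. The law of $\mathcal O$ is the same under both hypotheses. Given $\mathcal O$, the row types and the column types are independent.

Let $\mathcal I\subseteq[A]$, and let $R_i$ be the number of records with $I=i$. Fix the types outside $\mathcal I$. Turning all of $\mathcal I$ from light to heavy multiplies the total weight by at most $1+|\mathcal I|/t$. This is because the total weight is at least $A$ and $(1/\rho-1)/A\le1/t$. Comparing the posterior weights of these two configurations gives
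$$\mathbb P(\mathcal I\text{ all light}\mid\mathcal O)\le\prod_{i\in\mathcal I}2e^{s/t}\rho^{R_i-1}.$$
The same holds for columns.

Let $S_j$ be the number of records in block $j$, and let $\mathcal F$ be a family of blocks with $S_j\ge2$. It meets at most $|\mathcal F|$ rows, and those rows satisfy $\sum_i(R_i-1)\ge\sum_{j\in\mathcal F}(S_j-1)$. The same is true of columns. With $\kappa=\min\{1,4e^{2s/t}\rho\rho'\}$, we obtain
$$\mathbb P(\mathcal F\text{ all light}\mid\mathcal O)\le\prod_{j\in\mathcal F}\kappa^{S_j-1}.\tag{5}$$

**Step 3: The divergence.** Let $\Psi_j$ be the function $\Psi$ of the products $FF'$ in block $j$. Given $\mathcal O$, the likelihood ratio of the signs is
$$\sum_{\mathcal F}\mathbb P(\mathcal F\text{ all light}\mid\mathcal O)\prod_{j\in\mathcal F}\Psi_j .$$
The products are orthogonal under the null. For $2\le r\le S_j$ we have $\kappa^{2(S_j-1)}\le\kappa^r$. By (3) and (5), the conditional $\chi^2$ divergence satisfies
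$$1+\chi^2\le\prod_{j:S_j\ge2}\ \sum_{r\text{ even}}\binom{S_j}r(\kappa\gamma^2)^r\le\prod_{j:S_j\ge2}\cosh(S_j\kappa\gamma^2)\le\exp\Big(\kappa^2\gamma^4\sum_jS_j(S_j-1)\Big).$$

Two records share their index $I$ with probability at most $\mathbb E[\text{weight}^2]/A\le2/(\rho A)$, and similarly for $I'$. Hence $\mathbb E[\sum_jS_j(S_j-1)\mid s]\le4s(s-1)/(\rho\rho'AB)$. Since $s\sim\mathrm{Poi}(t)$ with $t\ge1$, we also have $\mathbb E[s(s-1)e^{4s/t}]\lesssim t^2$.

Using $\mathrm{KL}\le\log(1+\chi^2)$ conditionally on $\mathcal O$, and summing over the strata,
$$L\lesssim\frac{k\gamma^4t^2\rho\rho'}{AB}\lesssim\frac{k\alpha^4t^2\min\{a,t\}\min\{b,t\}}{K^2}.$$
The product of the two minima is at most each of $t^2$, $bt$ and $K$. These three bounds give $kt\gtrsim N_2$, $kt\gtrsim N_3$ and $kt\gtrsim N_4$. ∎

### A.3 Rare Strata

Draw independent fair signs $(\sigma_i)_{i\in[A]}$ and $(\sigma'_{i'})_{i'\in[B]}$. Consider the law of $(X,Y)$ whose density with respect to the uniform law is
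$$1+u\,\sigma_IF+u'\sigma'_{I'}F'+w\,\sigma_IF\,\sigma'_{I'}F'.$$
We define two priors, with $(u,u',w)$ independent of the signs.

- Under $\nu_0$, $u$ and $u'$ are independent and uniform on $\{0,1/3\}$, and $w=uu'$.
- Under $\nu_1$, $u=u'$ is uniform on $\{0,1/3\}$, and $w=1/18$.

All these densities lie in $[0,2]$. Under $\nu_0$ the law is a product. Under $\nu_1$ it has $d_z=|w-uu'|/2=1/36$.

Let $g_h^s$ be the density of $s$ records from a law drawn from $\nu_h$. Let $E_s$ be the set of sequences in which some value of $I$ is repeated and some value of $I'$ is repeated. Its uniform measure is $O(s^4/K)$.

**Lemma 11.** *We have $|g_1^s-g_0^s|\le2^s\,\mathbf 1\{s\ge4\}\,\mathbf 1_{E_s}$.*

*Proof.* Both densities lie in $[0,2^s]$. Suppose that the indices $I$ are distinct. Averaging over $\sigma$ then leaves the product of the factors $1+u'\sigma'_{I'}F'$, and $u'$ has the same law under both priors. The case of distinct indices $I'$ is symmetric.

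Now let $s\le3$. Averaging over $\sigma$ and $\sigma'$ gives a polynomial in $(u,u',w)$ of degree at most three. By the symmetries $\sigma\to-\sigma$ and $\sigma'\to-\sigma'$, a monomial survives only if its three exponents have the same parity. The non-constant survivors are $u^2$, $u'^2$, $w^2$ and $uu'w$. Under both priors, their means are $1/18$, $1/18$, $1/18^2$ and $1/18^2$. ∎

**Lemma 12.** *If $k\ge2$, every correct tester satisfies $n\gtrsim\min\{N_1,k/\alpha\}$.*

*Proof.* Let $k'=k-1$ and $\tau=2n\gamma/k'$. If $\tau>1$, then $n\gtrsim k/\alpha$. Assume that $\tau\le1$, and put $\rho=\frac18\min\{1,2n/k'\}$.

Stratum $k$ has intensity $2n$ and the uniform law. Each other stratum is independently a *decoy* with probability $\rho$.

- A decoy has intensity $1$, and $I,I',F,F'$ are independent in it. The signs are fair. The law of $I$ is an equal mixture of the uniform law and a point mass at a uniformly random location. The law of $I'$ is generated independently in the same way.
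- A non-decoy has intensity $\tau$ and a law drawn from $\nu_h$.

With probability at least $1/2$, there are at most $\min\{k',2n\}/4$ decoys. The total mass then lies in $[2n,6n]$, and $\mathrm{dep}(p)\ge\gamma/144$ when $h=1$. So (4) applies.

Consider a sequence in $E_s$. Keeping only the event that the two point masses sit at repeated values, we see that its decoy density is at least $(A2^{-s})(B2^{-s})$. By Lemma 11, the $\chi^2$ divergence in one stratum is at most
$$\sum_{s\ge4}\frac{(2^s\tau^s/s!)^2\cdot Cs^4/K}{\rho\,e^{-1}AB\,4^{-s}/s!}\lesssim\frac{\tau^8}{\rho K^2}.$$
Therefore $L\lesssim k\tau^8/(\rho K^2)$. This says that $(n\alpha)^8\gtrsim k^7K^2L\min\{1,n/k\}$, and hence $n\gtrsim N_1$. ∎

### A.4 Proof of Theorem 4

Apply (4) to a single block of intensity $2n$, in which $FF'$ has mean $0$ or $\gamma$. This gives $n\gamma^2\gtrsim L$, so $n\gtrsim N_5$. In particular, the conclusion of Lemma 12 also holds for $k=1$.

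We use the identities
$$N_1=\min\big\{(N_2k/\alpha)^{1/2},\ (N_2/\alpha)^{4/7}k^{3/7}\big\},\qquad N_3=\frac{N_2^{4/3}}{(kb)^{1/3}},\qquad N_4=\frac{N_3^{3/2}}{(ka)^{1/2}}.$$
If $n\ge k$, Lemma 10 gives $n\gtrsim N_2+N_3+N_4$. If $n<k$, it gives $N_2\lesssim k$. The identities then imply $N_4\lesssim N_3\lesssim N_2\lesssim\min\{N_1,k/\alpha\}$, and Lemma 12 gives the same conclusion.

It remains to treat $N_1$. If $N_1\le k/\alpha$, Lemma 12 applies. Otherwise $N_1^2\le N_2k/\alpha\le N_2N_1$, so $N_1\le N_2$. ∎

### A.5 Proof of Theorem 6

**The terms $P_2$, $P_3$ and $P_4$.** We adapt the monotone coupling of Acharya et al. (2018). Let $(Z,I,I',F)$ be uniform. Under the null, $FF'$ is an independent fair sign. Under the alternative, it has mean $\gamma\sigma_j$ in block $j$, where the $\sigma_j$ are independent fair signs. The alternative has $\mathrm{dep}(p)=\gamma/2$.

Give the two samples the same values of $(Z,I,I',F)$. Consider a block with $s$ records, and let $D_h$ be the sum of its products $FF'$ under hypothesis $h$. Both laws of the sign vector are invariant under permutations and under a global flip. The likelihood ratio $1+\Psi$ increases with the absolute value of the sum, so we can couple with $|D_0|\le|D_1|$. Using a common permutation and a common global sign, the two vectors differ in $(|D_1|-|D_0|)/2$ positions.

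We claim that
$$\mathbb E|D_1|-\mathbb E|D_0|\le\min\{s\gamma,\ s^{3/2}\gamma^2\}\,\mathbf 1\{s\ge2\}.$$
The first bound follows by coupling the signs one at a time, and it implies the second when $s\gamma^2>1$. When $s\gamma^2\le1$, Cauchy–Schwarz and (3) give $\mathbb E[|D_0|\Psi]\le\sqrt s\cdot s\gamma^2$.

Each block count $s$ is binomial with mean $\mu=n/(kAB)$, so $\mathbb E[s^2\mathbf 1\{s\ge2\}]\le2\mu^2$. Together with Cauchy–Schwarz, this gives $\mathbb E[s^{3/2}\mathbf 1\{s\ge2\}]\le2\min\{\mu^2,\mu^{3/2}\}$. Summing over the blocks and applying Lemma 5,
$$M\lesssim\min\Big\{\frac{n^2\alpha^2}{kK},\ \frac{n^{3/2}\alpha^2}{\sqrt{kK}},\ n\alpha\Big\}.$$
Thus $n\gtrsim P_2+P_3+P_4$.

**The term $P_1$.** We have $P_1^2=P_2k/\alpha$. If $n\gtrsim k/\alpha$, it follows that $n\gtrsim P_1$. This covers $k=1$, by Theorem 4. We may therefore assume that $k\ge2$ and $\tau=n\gamma/(k-1)\le1$.

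Give each of the first $k-1$ strata probability $\gamma/(k-1)$ and an independent law from $\nu_h$. Give the last stratum the remaining mass and the uniform law. For $h=1$, $\mathrm{dep}(p)=\gamma/36$.

Use the same values of $Z$ in both samples, and couple the contents of each stratum maximally. A rare stratum has $s$ records with probability at most $\tau^s/s!$. By Lemmas 5 and 11,
$$M\lesssim k\sum_{s\ge4}\frac{\tau^s}{s!}\cdot s\cdot\frac{2^ss^4}K\lesssim\frac{(n\alpha)^4}{k^3K}.$$
Hence $n\gtrsim P_1$. ∎

## Appendix B. Privacy and Type I Error

We will use that $v(s,U)\le s$ and that
$$v(s+1,U)-v(s,U)=\frac{s(2U+s+1)}{(U+s)(U+s+1)}\in[0,1].\tag{6}$$

### B.1 Proof of Lemma 7

Insert an entry in the cell $(x,y,z)$. First update the scales, keeping every $S_j$ and $D_j$ fixed.

By (2), increasing $m_z$ by one changes each $\log U_j$ in the stratum by at most $1/(m_z+t)$. Increasing $R_{xz}$ by one changes each $\log U_j$ in the row by at most $1/R_{xz}$, and an empty row contributes nothing below. The column is symmetric. Hence
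$$\sum_jS_j\,|\Delta\log U_j|\le3 .$$

We have $\partial f/\partial\log U=U^2/f$. Since $f\ge U$, this derivative varies by at most $s$ as $d$ ranges over $[-s,s]$. So $|\partial(f-f_0)/\partial\log U|\le s$. Also $|\partial v/\partial\log U|\le v\le s$. Updating the scales therefore changes each of $Q$ and $V$ by at most $3$.

Next update $S_j$ and $D_j$ in the cell itself. The function $f$ is the Euclidean norm of $(U,\sqrt s,d)$, so each of $f$ and $f_0$ changes by at most $\sqrt2$. By (6), $v$ changes by at most $1$.

Finally, $V\mapsto\sqrt{8L'(V+L')}$ is $\sqrt2$-Lipschitz. Thus $|\Delta T|\le3+2\sqrt2+4\sqrt2\le12$. ∎

### B.2 Privacy

Consider adding one record to a stratum, with the parameter $t$ held fixed. We obtain a uniform ordering by appending the record and swapping it with a uniformly chosen position, possibly its own. Keep the coin attached to each pair position. At most one existing pair changes, and at most one new pair is completed. Each table thus undergoes at most three insertions or deletions.

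Neighbouring data sets share $n-1$ records. Their tables can therefore be coupled to differ by at most six operations. By Lemma 7, their values of $T_{\max}/72$ then differ by at most $1$.

Given the tables, the rejection probability is $\Phi(T_{\max}/72-M)$. We have $\Phi'\le\epsilon(\Phi+\eta)$ almost everywhere, so $\Phi(u+1)\le e^\epsilon\Phi(u)+\delta$. By symmetry, the corresponding inequality holds for $1-\Phi$. Averaging over the coupling proves $(\epsilon,\delta)$-DP.

### B.3 A Single Cell, and the Type I Error

**Lemma 13.** *Let $U\ge1$, let $D$ be a sum of $s$ independent signs of mean $\theta$, and write $f(d)=f(s,d,U)$. Then*

*(i) $\log\mathbb E\,e^{\xi(f(D)-\mathbb Ef(D))}\le2\xi^2v(s,U)$ for all $\xi\in\mathbb R$;*

*(ii) $\displaystyle\mathbb Ef(D)-f_0(s,U)\gtrsim\frac{s(s-1)\theta^2}{U+\sqrt s+s|\theta|}$.*

*Proof.* For $s\le1$, $f(D)$ is constant and both claims hold. Let $s\ge2$.

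(i) Changing one sign changes $f(D)$ by at most $2s/\sqrt{s^2+U^2}$. The bounded differences inequality gives the bound $\xi^2s^3/(2(s^2+U^2))$, which is at most $2\xi^2v(s,U)$.

(ii) The function $\psi(\theta)=\mathbb Ef(D)$ is even. If $D'$ is the sum of $s-2$ of the signs, then
$$\psi''(\theta)=\tfrac14s(s-1)\,\mathbb E\big[f(D'+2)-2f(D')+f(D'-2)\big]\ge0 .$$
Let $\omega=\sqrt{U^2+s}$, and suppose that $s|\theta|\le\omega$. Then $\mathbb ED'^2\le2\omega^2$, so $|D'|\le2\omega$ with probability at least $1/2$. Since $f''\gtrsim1/\omega$ on $[-4\omega,4\omega]$, we get $\psi''(\theta)\gtrsim s(s-1)/\omega$. Integrating twice from zero gives, for every $\theta$,
$$\psi(\theta)-\psi(0)\gtrsim\frac{s(s-1)}\omega\,|\theta|\min\Big\{|\theta|,\frac\omega s\Big\}\ge\frac{s(s-1)\theta^2}{\omega+s|\theta|}.\qquad∎$$

Let $\bar Q=\mathbb E[Q\mid(S_j)]$. The scales and $V$ are functions of the counts $(S_j)$, and the $D_j$ are independent given these counts. By Lemma 13(i), for each choice of sign,
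$$\mathbb P\big(\pm(Q-\bar Q)>\sqrt{8L'V}\ \big|\ (S_j)\big)\le e^{-L'}=\beta/4.\tag{7}$$
Under CI we have $\bar Q=0$, so $\mathbb P(T_{\max}>0)\le\beta/2$. Moreover,
$$\mathbb P(\zeta>M)=\Phi(-M)=\max\Big\{0,\frac{\beta/2+\eta(\beta-1/2)}{1+\eta}\Big\}\le\frac\beta2.\tag{8}$$
The type I error is therefore at most $\beta$.

## Appendix C. Power

### C.1 Technical Results

The counts of independent multinomial samples are negatively associated (Dubhashi and Ranjan, 1998). In particular,
$$\mathbb E\prod_jg_j(S_j)\le\prod_j\mathbb Eg_j(S_j)\tag{NA}$$
whenever the $g_j\ge0$ are all nondecreasing or all nonincreasing.

If $S$ is binomial with mean $\tau$ and $g\ge0$ is nondecreasing, then
$$\mathbb P(S<\tau/2)\le e^{-\tau/8},\qquad\mathbb Ee^{2S}\le e^{7\tau},\qquad\mathbb E[S(S-1)g(S)]\le\tau^2\,\mathbb Eg(S+2).\tag{9}$$

**Lemma 14.** *Let $i\in\{2,4\}$. Let $(S_j)$ be the counts of independent multinomial samples, each with at least $i$ trials, and let $\tau_j=\mathbb ES_j$. For weights $0\le h_j\le1+\tau_j$, put*
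$$J_j=\mathbf 1\{S_j\ge\max\{i,\tau_j/2\}\},\qquad G=\sum_jh_j\min\{1,\tau_j\}^i .$$
*Then $\mathbb P(\sum_jh_jJ_j<c_1G)\le e^{-c_1G}$ for a universal $c_1>0$.*

*Proof.* We first show that $\mathbb P(J_j=1)\gtrsim\min\{1,\tau_j\}^i$. For $\tau_j>2i$, this follows from (9). Otherwise, let $m$ be the number of trials, and reduce the success probability to $r=\min\{\tau_j,1/2\}/m$. Exactly $i$ successes then occur with probability at least $(mr/i)^i/2$.

If $\tau_j\le16$, then $h_j\le17$, and $\mathbb Ee^{-h_jJ_j/32}\le\exp(-h_j\mathbb P(J_j=1)/64)$. If $\tau_j>16$, then $\mathbb P(J_j=0)e^{h_j/32}\le1/2$ by (9), and so
$$\mathbb Ee^{-h_jJ_j/32}=e^{-h_j/32}\big(1+\mathbb P(J_j=0)(e^{h_j/32}-1)\big)\le e^{-h_j/64}.$$
By (NA), $\mathbb E\exp(-\sum_jh_jJ_j/32)\le e^{-cG}$. Markov's inequality concludes the proof. ∎

*Notation for C.2 to C.4.* Fix one of the two tables and condition on $(m_z)$. Strata with $m_z\le1$ contribute nothing, so we omit them. Let $\tau_j=m_zr_j$ be the mean of $S_j$. A *line* $\ell$ is a row or a column of a stratum. It has total $R_\ell$ and mean $\mu_\ell$, and we ignore lines with $\mu_\ell=0$.

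Given all the row totals, distinct rows are independent, and the same holds for columns. For $j\in\ell$,
$$\mathbb E[S_j(S_j-1)\mid R_\ell]=R_\ell(R_\ell-1)\,\tau_j^2/\mu_\ell^2.\tag{10}$$
Let $\bar U_j$ be the scale (2) with both line totals replaced by their means. Each line factor in (2) has the form $1+uR_\ell$ with $u\le1$.

### C.2 The Variance

Call a cell *regular* if $\theta_j\le1/2$, and let $V_{\rm reg}$ be the contribution of the regular cells to $V$. Applying Lemma 13(ii) to the other cells gives
$$V\le V_{\rm reg}+C\bar Q.\tag{11}$$
Put $\lambda=t/(a'b')$.

**Lemma 15.** *For all $y>0$, $V_{\rm reg}\lesssim\lambda n+y$ with probability at least $1-3e^{-y}$.*

*Proof.* All sums over cells in this proof run over regular cells.

**Step 1: The mean scale.** By (2), $\bar U_j\ge m_z^2q_z(j)/(\lambda(m_z+t))$, where $q_z(j)$ is the $q_z$-probability of the cell. A regular cell has $r_j\le2q_z(j)$. Hence $\tau_j^2/\bar U_j\le2\lambda(m_z+t)r_j$. There are at most $\min\{k,n\}$ strata left, and $t\min\{k,n\}=n$. Therefore
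$$\bar V:=\sum_j\tau_j^2/\bar U_j\le4\lambda n .$$

**Step 2: Decomposition.** Call a line *low* if $R_\ell<\mu_\ell/2$. Its factor in $\bar U_j/U_j$ is at most $2+\mu_\ell$ if it is low, and at most $2$ otherwise. Charge each cell that lies on a low line to the low line through it with the largest mean. This gives
$$V_{\rm reg}\le4\sum_jv(S_j,\bar U_j)+\sum_\ell H_\ell,$$
where
$$H_\ell=\mathbf 1\{\ell\text{ low}\}\min\Big\{R_\ell,\ (2+\mu_\ell)^2\sum_{j\in\ell}\frac{S_j(S_j-1)}{\bar U_j}\Big\}.$$

**Step 3: The main term.** Let $\psi(\xi)=\mathbb E\exp(\xi v(S_j,\bar U_j))$. By (6) and (9), $\psi'(\xi)\le e^{2\xi}(\tau_j^2/\bar U_j)\psi(\xi)$ for $\xi\ge0$. Integrating and applying (NA),
$$\mathbb E\exp\Big(\sum_jv(S_j,\bar U_j)\Big)\le\exp(e^2\bar V).$$

**Step 4: The low lines.** Use $e^u\le1+ue^u$, the bound $H_\ell\le\mu_\ell/2$, and (10) to get
$$\mathbb E[e^{H_\ell/8}\mid R_\ell]\le1+\mathbf 1\{\ell\text{ low}\}\,e^{\mu_\ell/16}(2+\mu_\ell)^2\sum_{j\in\ell}\tau_j^2/\bar U_j .$$
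The right side is nonincreasing in $R_\ell$. By (9), its mean is at most $1+C\sum_{j\in\ell}\tau_j^2/\bar U_j$. Conditional independence of the rows, followed by (NA) for the row totals, gives $\mathbb E\exp(\sum_{\rm rows}H_\ell/8)\le e^{C\bar V}$. The same holds for the columns. Three applications of Markov's inequality finish the proof. ∎

### C.3 The Signal

Define
$$h_j=\frac{(1+\tau_j)^2\theta_j^2}{\bar U_j+\sqrt{\tau_j}+\tau_j|\theta_j|}\le1+\tau_j,\qquad G=\sum_jh_j\min\{1,\tau_j\}^2 .$$
Within stratum $z$, we have $\sum_j\tau_j|\theta_j|=m_zd_z$, $\sum_j\sqrt{\tau_j}\le\sqrt{Km_z}$ and $\sum_j\bar U_j\le4K(1+m_z/t)$. By Cauchy–Schwarz,
$$G\ge\sum_{z:\,m_z\ge2}\frac{(m_zd_z)^2}{4K(1+m_z/t)+\sqrt{Km_z}+m_zd_z}.\tag{12}$$

**Lemma 16.** *With probability at least $1-3e^{-cG}$, we have $\bar Q\gtrsim G$.*

*Proof.* Let $J_j$ be as in Lemma 14 with $i=2$. If $J_j=1$, then $S_j\ge2$ and $S_j\ge(1+\tau_j)/3$.

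Call a line *high* if $R_\ell>\Gamma(1+\mu_\ell)$, where $\Gamma\ge7$ is a constant chosen below. If neither line through $j$ is high, then $U_j\le4\Gamma^2\bar U_j$. The map $s\mapsto s^2/(U+\sqrt s+s|\theta|)$ is increasing, so Lemma 13(ii) shows that such a cell contributes at least $c\Gamma^{-2}h_jJ_j$ to $\bar Q$. All contributions are nonnegative. Hence
$$\bar Q\ge c\,\Gamma^{-2}\Big(\sum_jh_jJ_j-\sum_\ell Y_\ell\Big),\qquad Y_\ell=\mathbf 1\{\ell\text{ high}\}\sum_{j\in\ell}h_jJ_j\le3R_\ell .$$

By (10),
$$\mathbb E[e^{Y_\ell/3}\mid R_\ell]\le1+e^{2R_\ell-\Gamma(1+\mu_\ell)}\sum_{j\in\ell}h_j\min\Big\{1,\frac{R_\ell(R_\ell-1)\tau_j^2}{\mu_\ell^2}\Big\}.$$
The right side is nondecreasing in $R_\ell$. By (9), its mean is at most $1+e^{4-\Gamma}\sum_{j\in\ell}h_j\min\{1,\tau_j\}^2$. Conditional independence and (NA) give
$$\mathbb E\exp\Big(\sum_{\rm rows}Y_\ell/3\Big)\le\exp(e^{4-\Gamma}G).$$

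Choose $\Gamma$ so that $e^{4-\Gamma}\le c_1/24$. Then $\sum_{\rm rows}Y_\ell\le c_1G/4$, except with probability $e^{-c_1G/24}$. The same holds for the columns. By Lemma 14, $\sum_jh_jJ_j\ge c_1G$, except with probability $e^{-c_1G}$. ∎

### C.4 A Sufficient Condition for One Table

Let $V^\star=\min\{\sum_zm_z,\lambda n\}$. Suppose that, for a large enough constant $C$,
$$G\ge C\big(\sqrt{LV^\star}+L+M\big).\tag{13}$$
We always have $V\le\sum_zm_z$. So, by Lemmas 15 and 16, we have $V_{\rm reg}\lesssim V^\star+L$ and $\bar Q\gtrsim G$, except with probability $\beta/8$. By (7), (11) and the AM–GM inequality, except with a further probability $\beta/4$,
$$T\ge\bar Q-2\sqrt{8L'(V+L')}\ge\bar Q/2-C'\big(\sqrt{LV^\star}+L\big)>144M .$$
By (8), the algorithm then rejects, except with probability $\beta/2$. It remains to show that one of the two tables satisfies (13) with probability at least $1-\beta/8$.

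### C.5 Conclusion of the Proof of Theorem 8

Let $p$ be $\alpha$-far, and let $n_z$ be the number of records in stratum $z$. By Lemma 3, $\sum_zn\pi_zd_z\ge n\alpha$. Below, "$\gg$" means that the ratio exceeds any prescribed constant once the constant in Theorem 8 is large enough. In particular, $n\ge4$ and $n\alpha\gg L$.

**Case 1: the strata with $n\pi_z\ge1$ contribute at least $n\alpha/2$ to this sum.**

Use the full table, for which $m_z=\lfloor n_z/2\rfloor$. Apply Lemma 14 to $(n_z)$ with $i=4$, with weight $n\pi_zd_z$ on these strata and weight zero elsewhere. It gives $\sum_{z:\,m_z\ge2}m_zd_z\gtrsim n\alpha$, except with probability $e^{-cn\alpha}\le\beta/8$.

Since $n/t\le k$, (12) and Cauchy–Schwarz yield
$$G\gtrsim\frac{(n\alpha)^2}{kK+\sqrt{nkK}+n\alpha}\gtrsim\min\{g_1,g_2,g_3\},$$
where
$$g_1=\frac{n^2\alpha^2}{kK},\qquad g_2=\frac{n^{3/2}\alpha^2}{\sqrt{kK}},\qquad g_3=n\alpha .$$
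We now check (13).

- The conditions $n\gg P_2,P_3,P_4$ give $g_1,g_2,g_3\gg M$.
- The conditions $n\gg N_4,N_5$ give $g_1\gg L$ and $g_2,g_3\gg\sqrt{nL}\ge\max\{L,\sqrt{LV^\star}\}$.
- Considering $t\le b$, $b<t\le a$ and $t>a$ in turn shows that $\lambda n\le\max\{k,\ n/b,\ n^2/(kK)\}$. The conditions $n\gg N_2,N_3,N_4$ handle these three terms respectively, and give $g_1\gg\sqrt{L\lambda n}\ge\sqrt{LV^\star}$.

**Case 2: the strata with $n\pi_z<1$ contribute at least $n\alpha/2$.**

In this case $k\ge n\alpha/2$, so $L\le\min\{k,n\}$. Put $g=(n\alpha)^4/(k^3K)$. The conditions $n\gg N_1,P_1$ give
$$g\gg\sqrt{L\min\{k,n\}}+L+M .$$
Summing over these strata and using Hölder's inequality,
$$\sum_zd_z^2(n\pi_z)^4\ge\sum_z(n\pi_zd_z)^4\ge\frac{(n\alpha/2)^4}{k^3}=\frac{Kg}{16}.$$
Apply Lemma 14 with $i=4$ and weight $d_z^2$ on these strata. It gives $\sum_zd_z^2\,\mathbf 1\{n_z\ge4\}\gtrsim Kg$, except with probability $e^{-cKg}\le\beta/8$.

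Use the capped table. There $m_z=2$ whenever $n_z\ge4$, so (12) gives $G\gtrsim g$. Also $V^\star\le2\min\{k,n\}$. Hence (13) holds. ∎
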